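# Pataki Slack and Dimension-Free Jacobian Bounds in Smoothed Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the inverse of Clarke's generalized Jacobian of the KKT system of a semidefinite program (SDP) with $N=n(n+1)/2$ variables and $m$ constraints. The data are arbitrary, normalized, and subjected to a Gaussian perturbation of relative size $\sigma$. With high probability, if the optimal matrices have traces at most $Rn$ and their ranks satisfy Pataki's inequalities with slack $\eta N$, then the inverse is bounded by a polynomial in $R/(\sigma\eta)$. Both the bound and the radius of the ball on which it holds are independent of $n$. The slack is automatic if $m\le(1-\delta)N$ and $\delta N$ of the unperturbed constraints are redundant. Thus any normalized SDP with Slater margin $\theta$ and at most $(1-\theta)N$ constraints, once padded with $\delta N$ trivial equations and perturbed ($\sigma,\delta$ small in terms of $\theta$), is solved by ADMM in $\mathrm{poly}(1/(\sigma\delta))\log(1/\epsilon)$ iterations with high probability. The Jacobian bound is false for linear programming. We also find the exact codimension of the set of SDPs at which strong regularity fails.

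**Keywords:** Semidefinite programming, constraint nondegeneracy, strong regularity, smoothed analysis, ADMM.

**AMS Subject Classification:** 90C22, 90C31, 65K05, 60B20

**Abbreviated Title:** Dimension-Free Jacobian Bounds in SDP

## 1 Introduction

Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices, of dimension $N=n(n+1)/2$, and let $K$ be its positive semidefinite cone. We use the inner product $\langle x,s\rangle=\operatorname{tr}(xs)/n$, so that $\|I\|=1$. We study the *semidefinite program* (SDP) and its dual,

$$
\min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad \max\{b^Ty: A^*y+s=c,\ s\in K\},\tag{1}
$$

where $A:\mathbb S\to\mathbb R^m$ is linear and $1\le m<N$. With $(\cdot)_+$ denoting the projection onto $K$, the *KKT points* are the zeros of

$$
H(x,y,s):=\big(c-A^*y-s,\ \ Ax-b,\ \ x-(x-s)_+\big).\tag{2}
$$

Chan and Sun [1] proved that, at a KKT point, nonsingularity of Clarke's Jacobian $\partial H$ is equivalent to strong regularity, and to primal and dual nondegeneracy. Kong, Tunçel and Xiu [2] extended this to symmetric cones. These conditions hold generically [3, 4]. They imply local linear convergence of the alternating direction method of multipliers (ADMM) [5], as does strict complementarity [6]. None of these results says how large the inverse Jacobian is, or how far from the solution it stays bounded. Experiments suggest that very large random SDPs are easy for splitting methods [7].

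We ask these two questions in the smoothed model of Spielman and Teng [8]. Fix arbitrary data with $\|\bar A\|,\|\bar b\|,\|\bar c\|\le1$, fix $0<\sigma\le1$, and put

$$
(A,b,c)=(\bar A,\bar b,\bar c)+\sigma N^{-1/2}(G,g,g'),\tag{3}
$$

where $G,g,g'$ have independent standard normal coordinates in orthonormal bases. The answers are governed by the *Pataki slack* of a KKT point,

$$
\pi:=\min\left\{m-\binom{\operatorname{rank}x+1}{2},\ \ N-m-\binom{\operatorname{rank}s+1}{2}\right\}.\tag{4}
$$

Pataki's inequalities [9] say that $\pi\ge0$ at a nondegenerate solution.

Our main result, Theorem 3.6, concerns KKT points with $\operatorname{tr}x+\operatorname{tr}s\le Rn$. It says that the following hold with high probability.

- If $\pi\ge\eta N$, then the inverse Jacobians are bounded by a polynomial in $R/(\sigma\eta)$, on a ball whose radius is the reciprocal of that polynomial. The same polynomial bounds the number of ADMM iterations per digit of accuracy, from the starting point $0$.
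- If $m\le(1-\delta)N$ and $\operatorname{rank}\bar A\le m-\delta N$, then the same conclusions hold with a polynomial in $R/(\sigma\delta)$, with no assumption on the optimal ranks.

The dimension does not enter these bounds. The hypothesis on $\operatorname{rank}\bar A$ can always be met by appending equations $0=0$, which the perturbation turns into random constraints. Corollary 3.7 does this for an arbitrary SDP with a Slater margin and $m$ bounded away from $N$. The phenomenon is due to the curvature of $K$: for linear programming (LP) in the same model, the inverse Jacobian has norm at least of order $\sqrt{\delta N}$ (Proposition 3.8). We do not settle whether the rank hypothesis can be dropped when $m$ is proportional to $N$.

The closest earlier results are of three kinds. For LP, Dunagan, Spielman and Teng [10] bound the smoothed Renegar condition number, and Xiong [11] bounds the iteration count of a first-order method on random instances; both bounds are polynomial in the dimension. For conic feasibility with centered Gaussian data, Amelunxen and Lotz [12] bound Renegar's condition number outside a small exceptional set. For random SDPs, Amelunxen and Bürgisser [13] give the distribution of the optimal rank, and ranks and stability for particular ensembles are studied in [14]. We know of no earlier dimension-free bound on the KKT Jacobian for perturbations of an arbitrary SDP.

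Our proof conditions on the solution. This is the Kac–Rice method [15], which Celentano, Fan and Mei [16] used to prove local convexity of a random function near its minimizer. We estimate singular values through distances to spans, as in [17, 18]. The step that produces the slack compares two determinants. Near the Pataki boundary, a regularization of size $\tau$ multiplies the Jacobian determinant by $e^{\Omega(\sqrt\tau N)}$, whereas a Gaussian change of variables permits only $e^{O(\tau N)}$.

Section 2 collects the deterministic facts and the Gaussian estimates. Section 3 proves the main result. Section 4 computes the codimension of the instances that are not strongly regular.

## 2 Preliminaries

We write $P_E$ for the orthogonal projection onto a subspace $E$, $\mathcal I$ for the identity operator, and $\|\cdot\|_{\rm op}$ for the spectral norm of a matrix in $\mathbb S$. The norm $\|x\|^2=\operatorname{tr}(x^Tx)/n$ is also used for nonsymmetric matrices. The letter $C$ denotes absolute constants.

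### 2.1 The reduced KKT equation

Let $A$ be surjective, with pseudo-inverse $A^\dagger$ and kernel $L$. Put $z_-:=(-z)_+$. The KKT points correspond, through $x=z_+$ and $s=z_-$, to the solutions of

$$
F(z):=P_{L^\perp}z_+-P_Lz_-=\zeta,\qquad \zeta:=A^\dagger b-P_Lc.\tag{5}
$$

This equation is invariant under the *duality* $(L,z,\zeta)\mapsto(L^\perp,-z,-\zeta)$. The map $z-2F(z)=(P_L-P_{L^\perp})(z_++z_-)$ is nonexpansive. Hence $F$ is firmly nonexpansive; in particular it is monotone and has convex level sets. ADMM with unit penalty is the iteration

$$
z^{k+1}=z^k-F(z^k)+\zeta,\tag{6}
$$

see [6, (4)].

Let $z$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $u_i$. Let $P_{ij}$ project onto the line through $u_iu_j^T+u_ju_i^T$. As in [2], $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues, and $J_{\alpha\alpha},J_{\alpha\gamma},\dots$ are the corresponding block subspaces.

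The derivative of the Löwner operator of a scalar function is $\sum_{i\le j}[\lambda_i,\lambda_j]P_{ij}$, where the brackets denote divided differences [2, Theorem 2.5]. Thus $z\mapsto z_+$ is differentiable exactly at nonsingular $z$, with derivative

$$
V(z)=\sum_{i\le j}\frac{(\lambda_i)_++(\lambda_j)_+}{|\lambda_i|+|\lambda_j|}P_{ij},\qquad V(-z)=\mathcal I-V(z).
$$

The derivative of $F$ is $W=P_{L^\perp}V+P_L(\mathcal I-V)$. For $w=d+h$ with $d\in L$ and $h\in L^\perp$,

$$
\langle w,Ww\rangle=\langle d,(\mathcal I-V)d\rangle+\langle h,Vh\rangle\ \ge\ \|Ww\|^2.\tag{7}
$$

The equality is a direct computation, and the inequality is firm nonexpansiveness. It follows that $\det W\ge0$ and that $\ker W=(L\cap J_{\alpha\alpha})\oplus(L^\perp\cap J_{\gamma\gamma})$.

**Definition 2.1** *A KKT point $(x^*,y^*,s^*)$, with $z^*=x^*-s^*$, is* $\Theta$-well-conditioned *if the following hold.*

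*(a) Whenever $\|x-s-z^*\|<1/\Theta$, every element of $\partial H(x,y,s)$ has an inverse of norm at most $\Theta$.*

*(b) For $(b',c')$ within distance $1/\Theta$ of $(b,c)$, the KKT point exists, is unique, and is a $\Theta$-Lipschitz function of $(b',c')$.*

*(c) The iterates (6) from $z^0=0$ satisfy $\|z^k-z^*\|\le\Theta(1-1/\Theta)^k$ for all $k$.*

**Proposition 2.2** *Let $F(z^*)=\zeta$, let $\mu,\rho\in(0,1]$, and let $\Lambda\ge\max\{1,\|z^*\|,\|A^\dagger\|\}$. Suppose that for every nonsingular $z$ with $\|z-z^*\|<\rho$,*

$$
\langle d,(\mathcal I-V(z))d\rangle\ge\mu\|d\|^2\quad(d\in L),\qquad \langle h,V(z)h\rangle\ge\mu\|h\|^2\quad(h\in L^\perp).\tag{8}
$$

*Then the KKT point is $\Theta$-well-conditioned with $\Theta=13\Lambda^2/(\mu\rho)$.*

**Proof.** The inequalities (8) pass to limits and convex combinations, hence to all Clarke Jacobians of the projection in the ball. By (7), each corresponding $W$ has $\|W^{-1}\|\le1/\mu$, and $F$ is $\mu$-strongly monotone on the ball.

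For (a), suppose that an element of $\partial H$ maps $(\dot x,\dot y,\dot s)$ to $(r_1,r_2,r_3)$, and put $\dot z=\dot x-\dot s$. Then

$$
W\dot z=A^\dagger r_2+P_Lr_1+(P_L-P_{L^\perp})r_3,\quad \dot x=V\dot z+r_3,\quad \dot s=(V-\mathcal I)\dot z+r_3,\quad A^*\dot y=-r_1-\dot s.
$$

These equations give the bound.

For (b), let $\|\zeta'-\zeta\|<\mu\rho$. Then $F-\zeta'$ points strictly outward on the sphere of radius $\rho$ about $z^*$, so it has a zero inside. This zero is unique in the ball and $1/\mu$-Lipschitz in $\zeta'$. It is unique in $\mathbb S$ because level sets are convex. Now use (5) and $A^*y=c-s$.

For (c), monotonicity along the segment from $z^*$ to $z$ gives

$$
\langle F(z)-\zeta,z-z^*\rangle\ge(\mu\rho/\Lambda)\|z-z^*\|^2\qquad\text{when }\|z-z^*\|\le\Lambda.
$$

Firm nonexpansiveness then gives $\|z^{k+1}-z^*\|^2\le(1-\mu\rho/\Lambda)\|z^k-z^*\|^2$. $\square$

### 2.2 Generalized Jacobians in a ball

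A ball of fixed radius contains matrices of many different ranks. We show that all the directions that could violate (8) still lie near one subspace, up to a low-rank term.

By [19, Lemma 3.1], the $n\times n$ matrices of unit norm and rank at most $r$ have an $\varepsilon$-net of size at most $(9/\varepsilon)^{(2n+1)r}$. Symmetrizing such a net gives, for $0<\varepsilon\le1$, a nonempty set $\mathcal N_\varepsilon\subset\mathbb S$ with

$$
|\mathcal N_\varepsilon|\le e^{80\varepsilon N}
$$

and the following property: every $w\in\mathbb S$ of rank at most $8\varepsilon^2n$ is within $\varepsilon\|w\|$ of a line $\mathbb Rw_0$ with $w_0\in\mathcal N_\varepsilon$.

For $t>0$, let $p$ be the spectral projector of $z$ for $(-t,\infty)$, and put $J_t(z):=p\,\mathbb S\,p$.

**Lemma 2.3** *Let $\Lambda\ge1$, $\|z\|\le\Lambda$ and $t,\varepsilon\in(0,1]$. Let $z'$ be nonsingular with $\|z'-z\|\le t\varepsilon^2/2$. If a unit vector $d\in\mathbb S$ satisfies $\langle d,(\mathcal I-V(z'))d\rangle\le t\varepsilon^3/(8\Lambda)$, then*

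$$
\operatorname{dist}\big(d,\ J_t(z)+\mathbb Rw_0\big)\le8\varepsilon\quad\text{for some }w_0\in\mathcal N_\varepsilon.
$$

**Proof.** Put $M=2\Lambda/\varepsilon$. Let $p'$ and $q'$ be the spectral projectors of $z'$ for $(-t/2,M]$ and $[-M,-t/2]$. Since $\|z'\|\le2\Lambda$, the projector $I-p'-q'$ has rank at most $\varepsilon^2n$. So $d$ differs from $(p'+q')d(p'+q')$ by a matrix of rank at most $2\varepsilon^2n$.

On the $q'q'$ and $p'q'$ blocks, $\mathcal I-V(z')$ is at least $t/(4M)=t\varepsilon/(8\Lambda)$. Hence $(p'+q')d(p'+q')$ is within $\varepsilon$ of $d':=p'dp'$.

Let $q=I-p$. Eigenvectors $u_i$ of $z$ and $u'_j$ of $z'$ satisfy $u_i^T(z'-z)u'_j=(\lambda'_j-\lambda_i)u_i^Tu'_j$. This gives the Davis–Kahan bound $\|qp'\|\le2\|z'-z\|/t\le\varepsilon^2$. Therefore $qp'=B+E$, where $B$ has rank at most $\varepsilon^2n$ and $E$ has spectral norm at most $\varepsilon$. Moreover,

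$$
d'-pd'p=(B+E)d'+pd'(B+E)^T.
$$

Collecting terms and taking symmetric parts, we get $d=pd'p+w+e$ with $\operatorname{rank}w\le8\varepsilon^2n$ and $\|e\|\le3\varepsilon$. Then $\|w\|\le5$, and we approximate $w$ using the net. $\square$

### 2.3 Gaussian estimates

We use standard bounds on norms of Gaussian vectors and on extreme singular values of Gaussian matrices [20]. We also use that the unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$.

Given $x,s\in\mathbb S$ and $y\in\mathbb R^m$, consider a law for $A$ with density proportional to

$$
D(A)\exp\Big(-\frac N{2\sigma^2}\big(\|A-\bar A\|_F^2+\|Ax-\bar b\|^2+\|A^*y+s-\bar c\|^2\big)\Big).\tag{9}
$$

Here $D$ is either $1$ or a nonzero nonnegative combination of the squared $m\times m$ minors of $A$ in some orthonormal basis. The law of $A$ in (3) is the case $D=1$, $x=0$, $y=0$.

**Lemma 2.4** *Let $A$ have the law (9), with $1+\|x\|^2+\|y\|^2\le\Lambda^2$. Let $k\ge1$ be an integer, and put $a=e^{-8}\sigma k/(N\Lambda)$ and $\varepsilon=a/100$. Fix a subspace $J\subset\mathbb S$. Each of the following fails with probability at most $2Ne^{-k/2}$.*

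*(a) If $\dim J<m-k$, then $\|Af\|\ge a\|f\|$ for all $w\in\mathcal N_\varepsilon$ and $f\in J+\mathbb Rw$.*

*(b) If $\dim J<N-m-k$, then $\operatorname{dist}(A^*v,J+\mathbb Rw)\ge a\|v\|$ for all $w\in\mathcal N_\varepsilon$ and $v\in\mathbb R^m$.*

*When also $\|A\|\le4$, every unit vector of $L$ in case (a), and of $L^\perp$ in case (b), is at distance more than $8\varepsilon$ from every $J+\mathbb Rw$.*

**Proof.** (a) Fix $w$, put $E=J+\mathbb Rw$, and fix a unit vector $u\in E$. Condition on the restriction of $A$ to $u^\perp$. The law of $Au$ is then a Gaussian law, with covariance at least $\sigma^2\mathcal I/(N\Lambda^2)$, reweighted by $D$.

Minors are affine in $Au$, so $D$ is a sum of squares of affine functions of $Au$. Every affine function $\phi$ of a Gaussian vector satisfies $\mathbb E\phi^4\le3(\mathbb E\phi^2)^2$. By Minkowski's inequality, $\mathbb ED^2\le3(\mathbb ED)^2$. So an event of Gaussian probability $P$ has reweighted probability at most $\sqrt{3P}$.

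The space $A(E\cap u^\perp)$ is fixed by the conditioning and has codimension at least $k$. Project $Au$ onto $k$ dimensions orthogonal to it, and bound the Gaussian density by its maximum. This gives

$$
\mathbb P\Big(\operatorname{dist}\big(Au,A(E\cap u^\perp)\big)\le e^{-7}\frac\sigma\Lambda\sqrt{k/N}\Big)\le\sqrt3\,e^{-13k/4}.\tag{10}
$$

Split $E$ into at most $N/k$ orthogonal subspaces of dimension at most $k$. In the unit sphere of each, choose a $\frac12$-net of size at most $5^k$. For each unit $f\in E$, one of the chosen points $u$ has $\langle u,f\rangle\ge\frac12\sqrt{k/N}$, and then

$$
\operatorname{dist}\big(Au,A(E\cap u^\perp)\big)\le2\sqrt{N/k}\,\|Af\|.
$$

By (10) and a union bound, $\|Af\|<a$ for some unit $f\in E$ with probability at most $2Ne^{-k}$. Finally, $|\mathcal N_\varepsilon|\le e^{k/2}$.

(b) Put $T=(J+\mathbb Rw)^\perp$, so that $\dim T\ge m+k$. Repeat the argument for $P_TA^*:\mathbb R^m\to T$, exposing $A^*u$ for unit vectors $u\in\mathbb R^m$. The covariance bound is unchanged, and minors are affine in $A^*u$.

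For the last assertion, a unit $d\in L$ within $8\varepsilon$ of $J+\mathbb Rw$ would give $0\ge a(1-8\varepsilon)-32\varepsilon>0$. A unit vector $A^*v$ has $\|v\|\ge1/4$, and $a/4>8\varepsilon$. $\square$

We also need a result of Szarek [21, Theorem 1.2]. There are absolute constants $c_1>0$ and $C_1\ge1$ such that, for $1\le j\le\ell/2$, a standard Gaussian $\ell\times\ell$ matrix has at least $j$ singular values at most $C_1j/\sqrt\ell$, except with probability $C_1e^{-c_1j^2}$.

**Lemma 2.5** *In the model (3), let $\operatorname{rank}\bar A\le m-\delta N$ and $1\le j\le\delta N/2$. Fix a subspace $T$ of dimension $m$. Except with probability $C_1e^{-c_1j^2}$, it has a $j$-dimensional subspace on which*

$$
\|Ad\|\le\frac{C_1j}{N\sqrt\delta}\,\|d\|.
$$

**Proof.** Put $\ell=\lceil\delta N\rceil$. After a rotation of $\mathbb R^m$, the last $\ell$ rows of $\bar A$ vanish. Condition on the other rows of $A$, and choose an $\ell$-dimensional subspace of $T$ on which they vanish. On this subspace, $A$ is $\sigma N^{-1/2}$ times a standard Gaussian $\ell\times\ell$ matrix. $\square$

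## 3 The Main Result

We work in the model (3), where $A$ is almost surely surjective. Given $A$, the vector $\zeta$ has a density. By the area formula, it almost surely avoids the image under $F$ of the singular matrices and of $\{\det W=0\}$. Since level sets are convex, the following hold almost surely whenever a solution $z^*$ of (5) exists:

- it is unique and nonsingular;
- $\det W>0$ at $z^*$;
- $\pi\ge0$, by the formula for $\ker W$.

To keep track of constants, fix $R\ge1$ and $\vartheta\in(0,\frac12]$ with

$$
\sigma\ge\vartheta,\qquad R\le1/\vartheta,\qquad \min\{m,N-m\}\ge\vartheta N.
$$

A number is *moderate* if it lies in $[\vartheta^C,\vartheta^{-C}]$ for an absolute $C$. An assertion holds *with high probability* (w.h.p.) if, for an absolute $C$, it fails with probability at most $\exp(-\vartheta^CN)$ whenever $N\ge\vartheta^{-C}$. We always take $N$ this large. Assertions about $z^*$ are understood to be void unless the KKT point exists and

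$$
\operatorname{tr}x^*+\operatorname{tr}s^*\le Rn.\tag{11}
$$

**Lemma 3.1** *There is a moderate $\Lambda$ such that, w.h.p., $\|A\|\le4$, $\|A^\dagger\|\le\Lambda$, and $1+\|x^*\|^2+\|y^*\|^2+\|s^*\|^2\le\Lambda^2$.*

**Proof.** W.h.p., $\|A\|\le4$ and $\|b\|,\|c\|\le3$. Apply Lemma 2.4 to the law of $A$ in (3), with $J=\{0\}$ and $k=\lceil\vartheta N/2\rceil$. Then $a$ and $\varepsilon$ are moderate, and part (b) gives $\|A^\dagger\|\le1/a$.

Suppose that $\|x^*\|\ge R/\varepsilon^2$. Then $d=x^*/\|x^*\|$ is positive semidefinite with $\operatorname{tr}d\le\varepsilon^2n$. At most $\varepsilon^2n$ of its eigenvalues exceed $1$, and the others contribute at most $\varepsilon^2$ to $\|d\|^2$. So $d$ is within $2\varepsilon$ of a line $\mathbb Rw$ with $w\in\mathcal N_\varepsilon$.

The normalization of $x^*-A^\dagger b\in L$ is within $6\varepsilon^2/a\le\varepsilon$ of $d$. This contradicts Lemma 2.4. The same argument, with $s^*-c\in L^\perp$, gives $\|s^*\|<R/\varepsilon^2$. Finally, $\|y^*\|\le\|c-s^*\|/a$. $\square$

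The next lemma applies Lemma 2.4 to subspaces that depend on the solution.

**Lemma 3.2** *Let $\chi$ be moderate, and let $J(z)$ be a fixed measurable family of subspaces. There is a moderate $\varepsilon\le1$, independent of the family, such that the following hold w.h.p.*

*(a) If $\dim J(z^*)\le m-\chi N$, then every unit vector of $L$ is at distance more than $8\varepsilon$ from $J(z^*)+\mathbb Rw$, for all $w\in\mathcal N_\varepsilon$.*

*(b) If $\dim J(z^*)\le N-m-\chi N$, then the same holds for $L^\perp$.*

**Proof.** For fixed $A$, the data and the KKT point are related by $(b,c)=(Az_+,A^*y+z_-)$. At a nonsingular $z$, write $A$ in an orthonormal eigenbasis of $V(z)$, and let $v_i\in[0,1]$ be the eigenvalues of $V(z)$. The absolute Jacobian determinant of the map $(z,y)\mapsto(b,c)$ is

$$
D(A)=\sum_{|S|=m}\ \prod_{i\in S}v_i\prod_{i\notin S}(1-v_i)\ (\det A_S)^2,
$$

where $A_S$ consists of the columns indexed by $S$. Indeed, when all $v_i<1$, the determinant equals $\det(\mathcal I-V)\det\big(AV(\mathcal I-V)^{-1}A^*\big)$, and the Cauchy–Binet formula applies. The general case follows by continuity.

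By the area formula and almost sure uniqueness, the conditional law of $A$ given $(z^*,y^*)$ is (9), with this $D$ and with $(x,y,s)=(x^*,y^*,s^*)$. Apply Lemma 2.4, with $k=\lceil\chi N/2\rceil$, to each value of $(z^*,y^*)$ that obeys the bound of Lemma 3.1, and integrate. $\square$

We now use the randomness of $(b,c)$. Given $A$ with $\|A\|\le4$, the vector $\zeta$ is Gaussian with covariance

$$
\Sigma\succeq\frac{\sigma^2}{16N}\,\mathcal I.\tag{12}
$$

In what follows, $W$ is evaluated at $z^*$ unless another point is indicated.

**Lemma 3.3** *Let $\omega\le\sigma$ be moderate. Let $\Gamma:\mathbb S\to\mathbb S$ be a Lipschitz map, possibly depending on $A$, such that $F+\Gamma$ has convex level sets. Then, w.h.p.,*

$$
\|\Gamma(z^*)\|\le\omega\quad\Longrightarrow\quad|\det(W+\Gamma'(z^*))|<e^{17\omega N/\sigma}\det W.
$$

**Proof.** Condition on $A$ with $\|A\|\le4$, and let $\varphi$ be the density of $\zeta$. Since $F$ maps null sets to null sets, $\Gamma$ is almost surely differentiable at $z^*$.

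Let $Z$ be the set of points $z$ at which $F$ and $\Gamma$ are differentiable, $\det F'(z)>0$, the implication fails, and $\|\Sigma^{-1/2}(F(z)-\mathbb E\zeta)\|\le2\sqrt N$. The last condition holds at $z^*$ except with probability $e^{-N/2}$. On $Z$, (12) gives

$$
\log\frac{\varphi(F(z))}{\varphi(F(z)+\Gamma(z))}\le\frac{8N\omega}\sigma+\frac{8N\omega^2}{\sigma^2}\le\frac{16N\omega}\sigma.
$$

Each point of $Z$ is isolated in its level set of $F+\Gamma$, because the derivative there is nonsingular. Level sets are convex, so $F+\Gamma$ is injective on $Z$. The area formula now gives

$$
\mathbb P(z^*\in Z\mid A)\le\int_Z\varphi(F)\det F'\le e^{-\omega N/\sigma}\int_Z\varphi(F+\Gamma)\,|\det(F+\Gamma)'|\le e^{-\omega N/\sigma}.\qquad\square
$$

**Lemma 3.4** *For moderate $t\le\sigma$, w.h.p. at most $8n\sqrt{t/\sigma}$ eigenvalues of $z^*$ lie in $[-t,t]$.*

**Proof.** Let $\Gamma$ be the Löwner operator that truncates eigenvalues to $[-t,t]$. It is Lipschitz and monotone, and $\|\Gamma(z)\|\le t$. So Lemma 3.3 applies with $\omega=t$.

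Almost surely no eigenvalue of $z^*$ equals $\pm t$. If $k$ eigenvalues lie in $(-t,t)$, then $B=\Gamma'(z^*)$ dominates a projection of rank $\binom{k+1}2$. By (7), the symmetric part of $W^{-1}$ is at least $\mathcal I$. When a matrix has a positive definite symmetric part, its determinant is at least that of the symmetric part. Hence

$$
\frac{\det(W+B)}{\det W}=\det(\mathcal I+B^{1/2}W^{-1}B^{1/2})\ge\det(\mathcal I+B)\ge2^{k^2/2}.
$$

Thus $k^2\log2\le34tN/\sigma$, and $N\le n^2$ gives the claim. $\square$

We can now show that redundant constraints force the ranks away from Pataki's bounds.

**Proposition 3.5** *Suppose that $\delta\ge\vartheta$, $m\le(1-\delta)N$ and $\operatorname{rank}\bar A\le m-\delta N$. There is a moderate $\eta$ such that $\pi\ge\eta N$ w.h.p.*

**Proof.** All block subspaces below are those of $z^*$.

*Step 1: directions of moderate curvature.* Since $\pi\ge0$,

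$$
n|\gamma|\ge N-\dim J_{\alpha\alpha}\ge N-m\ge\delta N,\qquad n|\alpha|\ge N-\dim J_{\gamma\gamma}\ge m\ge\delta N.
$$

So $|\alpha|,|\gamma|\ge\delta n/2$. Put $t=\sigma(\delta/64)^2$ and $M=3\Lambda/\delta$. By Lemma 3.4, w.h.p. at most $\delta n/8$ eigenvalues have modulus at most $t$. Since $\|z^*\|\le\Lambda$, at most $\delta n/8$ have modulus greater than $M$.

Let $J_0\subset J_{\alpha\gamma}$ be the sum of the ranges of the $P_{ij}$ with $\lambda_i\in(t,M]$ and $-\lambda_j\in(t,M]$. Then $\dim J_0\ge\delta^2N/16$. For these pairs, $|\lambda_j|/\lambda_i$ and its reciprocal are at most $\kappa:=M/t$.

Take $\varepsilon$ from Lemma 3.2 with $\chi=\delta^2/32$, applied to the families $(J_{\alpha\alpha}\oplus J_0)^\perp$ and $(J_{\gamma\gamma}\oplus J_0)^\perp$. Put

$$
\xi=\frac{3C_1\Lambda\eta}{\sqrt\delta},\qquad\tau=\frac{4\kappa\xi^2}{\varepsilon^2}.
$$

Since $\tau$ is a moderate multiple of $\eta^2$, we can choose a moderate $\eta$ with

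$$
\eta\le\delta^2/32,\qquad\xi\le\varepsilon/2,\qquad25\,\tau\Lambda\le\sigma\eta.\tag{13}
$$

*Step 2: many small angles.* For each nonsingular $z$ with nonnegative slack, choose measurably an $m$-dimensional space $T(z)$ with $J_{\alpha\alpha}(z)\subset T(z)\subset J_{\gamma\gamma}(z)^\perp$. Let $j=\lceil2\eta N\rceil\le3\eta N$. Let $Z_A$ be the set of such $z$, with $\|z\|\le\Lambda$, for which the conclusion of Lemma 2.5 fails at $T(z)$.

The map $F$ does not increase volume. Bounding the density of $\zeta$ by means of (12), and using Fubini's theorem, we get

$$
\mathbb P(z^*\in Z_A,\ \|A\|\le4)\le\Big(\frac{16N}{2\pi\sigma^2}\Big)^{N/2}\mathbb E\operatorname{vol}Z_A\le(7\Lambda/\sigma)^NC_1e^{-c_1j^2}.
$$

(In this display $\pi$ is the usual constant.) Since $j^2\ge4\eta^2N^2$, w.h.p. $z^*\notin Z_A$. So $T=T(z^*)$ has a $j$-dimensional subspace $T_1$ on which $\|P_{L^\perp}d\|\le\xi\|d\|$.

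The nonzero principal angles between $T$ and $L^\perp$ coincide with those between $T^\perp$ and $L$. Hence $T^\perp$ also has a $j$-dimensional subspace on which $\|P_Lh\|\le\xi\|h\|$. Everything established so far is thus invariant under duality. It suffices to rule out

$$
m-\dim J_{\alpha\alpha}<\eta N.\tag{14}
$$

*Step 3: many almost flat directions in $L$.* Assume (14), and put $E=J_{\alpha\alpha}\oplus J_0$. Then $\dim E^\perp\le N-m-\chi N$. By Lemma 3.2(b), $\|P_Eh\|\ge\varepsilon\|h\|$ for $h\in L^\perp$. So $P_{L^\perp}:E\to L^\perp$ has a right inverse of norm at most $1/\varepsilon$.

The space $T_1\cap J_{\alpha\alpha}$ has dimension at least $\eta N$. For $d_1$ in this space, the right inverse gives $d_2\in E$, linear in $d_1$, with

$$
d:=d_1+d_2\in L,\qquad\|d_2\|\le(\xi/\varepsilon)\|d_1\|\le\tfrac12\|d_1\|.
$$

For $0<\iota<1$, put $V_\iota=V(z^*)+\iota P_{J_{\gamma\gamma}}$ and $Q_\iota=V_\iota^{-1}-\mathcal I\succeq0$. The operator $Q_\iota$ vanishes on $J_{\alpha\alpha}$ and is at most $\kappa$ on $J_0$. Therefore

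$$
\langle d,Q_\iota d\rangle\le\kappa\|d_2\|^2\le\tau\|d\|^2.
$$

Consequently, at least $\eta N$ of the eigenvalues $\nu_i\ge0$ of the compression of $Q_\iota$ to $L$ are at most $\tau$.

For any $\tau'\ge0$, a block triangular decomposition along $L^\perp\oplus L$ gives

$$
\det\big(P_{L^\perp}V_\iota+P_L(\mathcal I-V_\iota)+\tau'P_LV_\iota\big)=\det V_\iota\prod_i(\nu_i+\tau').
$$

Compare $\tau'=\tau$ with $\tau'=0$, and let $\iota\downarrow0$. We obtain

$$
\det\big(W+\tau P_LV(z^*)\big)\ge2^{\eta N}\det W.\tag{15}
$$

*Step 4: the contradiction.* Let $\Gamma(z)=\tau P_Lz_+$. Suppose that two points have the same image under $F+\Gamma$, and let $\Delta x,\Delta s$ be the differences of their parts $z_+,z_-$. Then $\Delta x\in L$ and $P_L(\Delta s-\tau\Delta x)=0$. So $\tau\|\Delta x\|^2=\langle\Delta x,\Delta s\rangle\le0$, and $\Delta x=0$.

A level set of $F+\Gamma$ therefore has the form $\{x-s: s\in K,\ \langle x,s\rangle=0,\ P_Ls=\text{const}\}$ with $x$ fixed, which is convex. Apply Lemma 3.3 with $\omega=\tau\Lambda$. By (13), w.h.p. the left side of (15) is less than $e^{17\eta N/25}\det W$. This contradicts (15), because $17/25<\log2$. $\square$

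**Theorem 3.6** *There is an absolute constant $C$ with the following property. Let $(A,b,c)$ be given by (3), let $R\ge1$, and let $\eta,\delta\in(0,1]$.*

*(i) Put $\Theta=(2R/(\sigma\eta))^C$. With probability at least $1-2e^{-N/\Theta}$, every KKT point with $\operatorname{tr}x+\operatorname{tr}s\le Rn$ and Pataki slack at least $\eta N$ is $\Theta$-well-conditioned.*

*(ii) Suppose that $m\le(1-\delta)N$ and $\operatorname{rank}\bar A\le m-\delta N$, and put $\Theta=(2R/(\sigma\delta))^C$. With probability at least $1-2e^{-N/\Theta}$, every KKT point with $\operatorname{tr}x+\operatorname{tr}s\le Rn$ is $\Theta$-well-conditioned.*

**Proof.** In case (i), take $\vartheta=\sigma\eta/(2R)$. We may assume $\min\{m,N-m\}\ge\eta N$, since otherwise there is nothing to prove. In case (ii), take $\vartheta=\sigma\delta/(2R)$, and take $\eta$ from Proposition 3.5. In both cases it remains to treat $\pi\ge\eta N$ with $\eta$ moderate.

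Put $t=\sigma(\eta/64)^2$. By Lemma 3.4, w.h.p. at most $\eta n/8$ eigenvalues of $z^*$ lie in $[-t,t]$. Each adds at most $n$ to the dimension of a diagonal block, and $n^2\le2N$. Hence

$$
\dim J_t(z^*)\le m-\eta N/2,\qquad\dim J_t(-z^*)\le N-m-\eta N/2.
$$

Apply Lemma 3.2 to these two families with $\chi=\eta/2$, and let $\varepsilon$ be the resulting moderate number. Lemma 2.3, applied to $z^*$ and to $-z^*$, then shows that (8) holds with

$$
\rho=t\varepsilon^2/2,\qquad\mu=t\varepsilon^3/(8\Lambda).
$$

Both numbers are moderate. By Lemma 3.1 and Proposition 2.2, the KKT point is $\Theta$-well-conditioned for a moderate $\Theta$, and so for every larger $\Theta$.

Finally, the probability bound is vacuous when $N\le\Theta/2$. Enlarging $C$ therefore removes the assumption that $N$ is large. $\square$

We next remove the trace hypothesis. An SDP with independent constraints and strictly feasible primal and dual can be put in the form below, for some $\theta>0$. One orthonormalizes the constraints, adds a combination of them to the objective, and rescales $b$ and $c$.

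**Corollary 3.7** *There are absolute constants $c_0,C>0$ with the following property. Let an SDP have $m_0\le(1-\theta)N$ orthonormal constraints $\bar A_0x=\bar A_0\bar x$ and objective $\bar c$, where*

$$
\bar x\succeq\theta I,\qquad\bar c\succeq\theta I,\qquad\|\bar x\|,\|\bar c\|\le1.
$$

*Append $\lceil\delta N\rceil$ equations $0=0$ and perturb as in (3), with $0<\sigma\le c_0\theta$ and $0<\delta\le c_0\theta^4$. Put $\Theta=(\sigma\delta)^{-C}$. With probability at least $1-2e^{-n/\Theta}$, the perturbed SDP has a KKT point, and this point is $\Theta$-well-conditioned.*

**Proof.** We may assume $n\ge\Theta/2$. Each estimate below fails with probability at most $2e^{-n}$ or $2e^{-\delta N/C}$.

If $w$ is a centered Gaussian element of $\mathbb S$ with covariance at most $\mathcal I/N$, then $\|w\|_{\rm op}\le10$ except with probability $2e^{-n}$. Indeed, $v^Twv$ has variance at most $2/n$ for unit $v$, and we take a union bound over a $\frac14$-net of size $9^n$. In particular, $c\succeq\theta I/2$ and $\|c\|\le3$.

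Let $A_0x=b_0$ be the perturbed original constraints, and put $\hat x=\bar x/\|\bar x\|$. Write

$$
A_0=A'+g_0\langle\hat x,\cdot\rangle,\qquad g_0=(A_0-\bar A_0)\hat x,\qquad g_1=b_0-\bar A_0\bar x.
$$

Then $A',g_0,g_1$ are independent, $A'\bar x=\bar A_0\bar x$, and $\|(A')^\dagger\|\le2$. So $\Delta_i=(A')^\dagger g_i$ satisfies $\|\Delta_i\|_{\rm op}\le20\sigma$ for $i=0,1$. Define

$$
x'=\bar x+\Delta_1-\frac{\|\bar x\|+\langle\hat x,\Delta_1\rangle}{1+\langle\hat x,\Delta_0\rangle}\,\Delta_0.
$$

Then $A_0x'=b_0$ and $\|x'-\bar x\|_{\rm op}\le60\sigma$.

The $\ell=\lceil\delta N\rceil$ appended constraints read $G_1x=g_2$, with independent standard Gaussian data. Let $X=\ker A_0\cap(x')^\perp$, so that $\dim X\ge\theta N-1$. The restriction $G_1|_X$ is independent of $r=g_2-G_1x'$. Its least singular value is at least $\sqrt{\theta N}/2$, and $\|r\|\le5\sqrt\ell$.

Thus $\Delta=(G_1|_X)^\dagger r$ has norm at most $15\sqrt{\delta/\theta}$. Its direction is uniform in $X$, so it is distributed as $w/\|w\|$ for a Gaussian $w$ with covariance $P_X/N$. Since $\|w\|\ge\sqrt\theta/2$, we get $\|\Delta\|_{\rm op}\le300\sqrt\delta/\theta$.

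For small $c_0$, the point $x_0=x'+\Delta$ is therefore feasible, with $x_0\succeq\theta I/2$ and $\|x_0\|\le2$. Both problems in (1) are strictly feasible, so a KKT point exists. The identity $\langle x^*-x_0,s^*-c\rangle=0$ gives

$$
\langle x^*,c\rangle+\langle s^*,x_0\rangle=\langle x_0,c\rangle\le6.
$$

So (11) holds with $R=12/\theta$. Since $m=m_0+\ell\le(1-\delta)N$, Theorem 3.6(ii) applies. $\square$

Step 1 of Proposition 3.5 has no analogue for the nonnegative orthant, and the theorem fails there.

**Proposition 3.8** *Replace $K$ by $\mathbb R^N_+$ in (1)–(3). Suppose that $\operatorname{rank}\bar A\le m-\delta N$ and $N\ge C/\delta^2$. With probability at least $1-e^{-N}$, every element of the B-subdifferential of $H$, at every point, is singular or has an inverse of norm at least $\sqrt{\delta N}/C$.*

**Proof.** Such an element corresponds to the projection $V$ onto a set $S$ of coordinates. It is singular unless $|S|=m$. It maps $(d,0,0)$ to $(0,Ad,0)$ for every $d$ supported on $S$. Apply Lemma 2.5, with $j$ a sufficiently large absolute multiple of $\sqrt N$, to all coordinate subspaces of dimension $m$. There are at most $2^N$ of them. $\square$

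## 4 The Codimension of the Singular Instances

The gaps in Pataki's inequalities also determine how rare exact singularity is. The next theorem sharpens the genericity of nondegeneracy in [3, 4] for SDP. Its proof is a parameter count in the manner of the von Neumann–Wigner noncrossing rule. Let $\mathcal T=\{\binom{r+1}2:1\le r\le n\}$.

**Theorem 4.1** *Among the data $(A,b,c)$ with $A$ surjective, those having a KKT point that is not strongly regular form a semialgebraic set of codimension exactly*

$$
1+\min\{\operatorname{dist}(m+1,\mathcal T),\ \operatorname{dist}(N-m+1,\mathcal T)\}.
$$

**Proof.** The map $(A,b,c)\mapsto(L,\zeta)$ is a surjective submersion, so we may compute the codimension in the space of pairs $(L,\zeta)$. Put $J=J_{\alpha\alpha}\oplus J_{\alpha\beta}\oplus J_{\beta\beta}$. By [1, 2], strong regularity fails exactly when $L\cap J\ne\{0\}$ or the dual condition holds. By duality, it suffices to show that the first alternative gives codimension $1+\operatorname{dist}(m+1,\mathcal T)$.

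Fix the inertia of $z$, and put $f=\dim J\in\mathcal T$. Fix also $j=\dim(L\cap J)\ge\max\{1,f-m\}$. The corresponding pairs $(L,z)$ form a semialgebraic manifold $\mathcal M$ of codimension $\dim J_{\beta\beta}+j(m-f+j)$. The map $\Psi(L,z)=(L,F(z))$ is smooth on $\mathcal M$.

Let $d\in L\cap J$ have zero $\beta\beta$ block. It is the velocity of a curve that moves $z_+$ inside $J$ at constant rank and keeps $z_-$ fixed. So $(0,d)$ is tangent to $\mathcal M$ and lies in the kernel of $\Psi'$. Such vectors span at least $j-\dim J_{\beta\beta}$ dimensions. Hence

$$
\operatorname{codim}\Psi(\mathcal M)\ge j(m-f+j+1)\ge1+|m+1-f|.\tag{16}
$$

To attain this bound, choose $f=\binom{r+1}2\in\mathcal T$ nearest to $m+1$. Take a nonsingular $z$ with $r$ positive eigenvalues, and take $j=\max\{1,f-m\}$. We claim that

$$
\dim J_{\gamma\gamma}^\perp-m=f+r(n-r)-m\ge j.
$$

This is clear if $f>m$. Otherwise $r<n$, and the choice of $f$ gives $m+1-f\le(r+1)/2\le r(n-r)$.

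We can therefore choose $L$ with $\dim(L\cap J)=j$ and $L+J_{\gamma\gamma}^\perp=\mathbb S$. At this point $\ker W=L\cap J$, so the kernel of $\Psi'$ has dimension exactly $j$. Both inequalities in (16) are then equalities. $\square$

In particular, the codimension is one only when $m+1$ or $N-m+1$ is a triangular number. For all other sizes, a generic one-parameter family of SDPs never loses strong regularity.
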